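\documentclass{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Model-free secondary frequency control with finite gain in lossless power networks: the role of generation measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed schemes for optimal secondary frequency control are usually tuned from a model of the generation dynamics. We ask whether the model can be dropped while keeping a finite $L_2$ gain from the rate of change of demand to the frequency and dispatch errors. For lossless networks with positive damping and quadratic costs, the answer depends on one sensor. Suppose that each generator measures its own output and knows its cost coefficient and a lower bound on its damping. Then a single distributed scheme restores the frequency and the optimal dispatch, with finite gain, for all stable linear turbines with positive static gain and for a class of nonlinear and delayed ones. Any built-in droop must be strictly passive together with the damping. The result is global for linear power flows and local for sinusoidal ones. For linear flows, the long-run gain is $O(T\log^2T)$ in the generation lag $T$, while controllers that know both the model and the demand need order $T$ in the worst case. Suppose instead that at one generator bus neither generation nor demand is measured. Then every deterministic causal controller with finite gain for one linear turbine, even a centralized and adaptive one, is destabilized by another stable turbine with the same static gain.
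\end{abstract}

\section{Introduction}

\textbf{Motivation:}
Secondary frequency control acts through turbines and governors whose dynamics are slow, of high order and poorly known. Kasis, Monshizadeh and Lestas \cite{KML} showed that a local measurement of generation helps with the first two difficulties. Their distributed averaging dynamic output controller (DADOC) gives stability and an optimal dispatch on any lossless network, provided that each turbine satisfies a linear matrix inequality (LMI). The third difficulty remains, since the LMI needs a model and the controller needs the exact static gain. It is also unclear from \cite{KML} whether the additional sensor is essential or only convenient for the proof.

We show that the two matters are linked. The generation measurement can replace the model, and in its absence adaptation cannot. This distinction appears when demand keeps changing, as it does in practice. A controller that measures only frequency cannot tell a misbehaving turbine from a moving load. If it lowers its gain in response to frequency errors, then ordinary load variation eventually switches secondary control off. We exclude this by requiring a finite gain from load variation to the regulation errors.

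\textbf{Literature survey:}
Distributed averaging proportional-integral (DAPI) control \cite{SDB,ZMD} needs only frequency measurements. Exponential convergence was proved in \cite{WDM}, and first and second order turbines were treated in \cite{TD} using internal state measurements. Simpson-Porco \cite{SP} proved that DAPI stabilizes a general class of exponentially stable power system models if its gain is below a threshold, which depends on the whole system. Primal-dual schemes \cite{MZL,KMDL,LWL} require demand measurements or comparable information, and some of them accommodate high order generation. The decentralized stability tests of \cite{PM,HL} are evaluated on device models. The learning-based designs of \cite{JCZC,YBJY} optimize transients within families of controllers that are stabilizing for a given class of models.

In adaptive control, low-gain integral regulators \cite{Dav} can be made self-tuning for unknown stable plants \cite{MD,LT}. Their guarantees concern constant or asymptotically constant disturbances, and the gain is lowered in response to the regulation error. Limits on finite-gain adaptive control are discussed in \cite{Vin}. It is also known that nonlinear time-varying feedback does not improve robust stabilization under certain balls of unstructured uncertainty \cite{PT,KGP}.

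\textbf{Main contributions:}
We consider lossless networks with positive damping and quadratic costs, and undirected communication without delay.

First, we give one distributed scheme that achieves convergence to the optimal dispatch, with finite gain, for every generator that satisfies Assumption~\ref{as:gen} (Theorem~\ref{th:main} and Corollary~\ref{co:sin}). This includes all stable linear turbines with positive static gain. Neither their order, nor their static gain, nor any bound on their parameters is known to the controller. The result is global for linear flows and local for sinusoidal flows. Each bus adjusts its gains finitely often, and the number of adjustments is bounded independently of the demand and of the power network (Lemma~\ref{le:level}).

Second, the long-run gain of the scheme is $O(T\log^2T)$ in the generation lag $T$, for linear flows and with the other constants fixed. No causal controller does better than order $T$ in the worst case, even with the model and demand measurements (Proposition~\ref{pr:lower}).

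Third, no scheme has the first property if at some generator bus neither generation nor demand is measured (Theorem~\ref{th:nec}). This holds for all deterministic causal controllers, even when the static gains are known and every other signal is available.

Several ingredients are borrowed. Feeding back the generation tracking error, and the energy function, follow \cite{KML,ZMD}. The cross terms that make this function strict follow \cite{WDM}. Discarding a controller when measured data violate an inequality is the idea of switching and unfalsified control \cite{FB,ST,BHMT}, and measuring passivity online is due to \cite{HR}. The necessity proof uses a small-gain argument in the spirit of \cite{GS,KGP}. To our knowledge, what is new is a local test that load variation cannot trigger indefinitely, the resulting finite gain over this unbounded class of generators, and the matching impossibility result.

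\textbf{Paper structure:}
Sections~\ref{s:pre} and \ref{s:prob} give the notation and the problem. Section~\ref{s:ctrl} presents the scheme and Section~\ref{s:stab} its guarantees. Section~\ref{s:nec} contains the necessity result. Section~\ref{s:disc} discusses scope, noise and limitations, and Section~\ref{s:con} concludes. All proofs are in the appendix.

\section{Preliminaries}\label{s:pre}

The Euclidean norm is $|\cdot|$, and $\one$ is the vector of ones. The $L_2$ norm and inner product on a time interval $I$ are $\nm{\cdot}_I$ and $\ip{\cdot}{\cdot}_I$. The subscript $t$ stands for $I=[0,t]$, and no subscript for $I=[0,\infty)$. A signal is \emph{regular} if it is locally absolutely continuous with a locally square integrable derivative. If $x$ is regular and $x,\dot x\in L_2$, then $x(t)\to0$.

A real rational function $G$ is \emph{stable} if it is proper and its poles have negative real parts. We then write $Gx$ for its response to $x$ from zero initial state, and $\nm{Gx}_t\le\nm{G}_{H_\infty}\nm{x}_t$ for all $t$.

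\section{Problem Formulation}\label{s:prob}

\subsection{Network model}

We use the network model of \cite{KML} with time-varying demand. The network is a connected graph with incidence matrix $E$. Its buses $\cN$ are divided into generator buses $\cG\ne\emptyset$ and load buses $\cL$. The angles $\theta$ and frequency deviations $\omega$ satisfy $\dot\theta=\omega$ and
\begin{subequations}\label{net}
\begin{align}
M_j\dot\omega_j&=p^M_j-p^L_j-\Lambda_j\omega_j-[Ef(E^T\theta)]_j, && j\in\cG,\\
0&=-p^L_j-\Lambda_j\omega_j-[Ef(E^T\theta)]_j, && j\in\cL .
\end{align}
\end{subequations}
Here $M_j>0$ is the inertia, $\Lambda_j>0$ the damping and $p^M_j$ the generation. The demand $p^L$ is any regular signal. A step in demand at $t=0$ is represented by the initial condition.

The map $f$ acts line by line. The flows are \emph{sinusoidal} if $f_l(\eta)=B_l\sin\eta$ with $B_l>0$. They are \emph{monotone} if each $f_l$ is $C^1$ and $f_l'$ lies between two positive constants. Linear flows are monotone.

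\subsection{Generation dynamics}

Generator $j$ is a causal system with a regular command $u_j$ and the frequency $\omega_j$ as inputs, and output $p^M_j$. The second input allows for a built-in droop.

\begin{assumption}\label{as:gen}
There are a $C^1$ function $\phi_j$ with $0<K_j^-\le\phi_j'\le K_j^+$, and constants $T_j\ge1$, $R_j\ge0$, $\varepsilon_j\in(0,\Lambda_j]$ and $\beta_j\ge0$, such that $w_j=p^M_j-\phi_j(u_j)$ satisfies, for all inputs and all $t\ge0$,
\begin{subequations}\label{gen}
\begin{align}
\nm{w_j}_t&\le T_j\nm{\dot u_j}_t+R_j\nm{\omega_j}_t+\beta_j,\label{genA}\\
\ip{\omega_j}{w_j}_t&\le(\Lambda_j-\varepsilon_j)\nm{\omega_j}_t^2+\frac{(T_j\nm{\dot u_j}_t+\beta_j)^2}{\varepsilon_j}.\label{genB}
\end{align}
Moreover, whenever $u_j$ is constant on $[0,1]$,
\begin{equation}\label{genC}
\beta_j\le T_j\Big(\inf_{\varsigma\in\mathbb R}\nm{w_j-\varsigma}_{[0,1]}+\nm{\omega_j}_{[0,1]}\Big).
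\end{equation}
\end{subequations}
Only $\beta_j$ depends on the initial condition.
\end{assumption}

Neither $\phi_j$ nor any of these constants is known to the controller. We call $T_j$ the \emph{lag}. Inequality \eqref{genA} says that slow commands are followed. Inequality \eqref{genB} says that the built-in droop, together with the damping, is strictly passive, which is the usual requirement for primary control \cite{KDL}. It follows from \eqref{genA}, with $\varepsilon_j=\Lambda_j/2$, when $R_j=0$. Inequality \eqref{genC} says that an initial transient is visible at the output. It is void when $\beta_j=0$.

The main example is the class considered in \cite{KML},
\begin{equation}\label{lin}
\begin{aligned}
\dot x^M_j&=A_jx^M_j+B_j(u_j-k_{d,j}\omega_j),\\
p^M_j&=C_jx^M_j+D_j(u_j-k_{d,j}\omega_j),
\end{aligned}
\end{equation}
with $k_{d,j}\ge0$ and $G_j(s)=C_j(sI-A_j)^{-1}B_j+D_j$.

\begin{lemma}\label{le:lin}
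Let $A_j$ be Hurwitz, $K_j:=G_j(0)>0$ and
\begin{equation}\label{prim}
\Lambda_j+k_{d,j}\inf_{\nu\in\mathbb R}\operatorname{Re}G_j(\mathrm i\nu)>0 ,
\end{equation}
which is automatic if $k_{d,j}=0$. Then \eqref{lin} satisfies Assumption~\ref{as:gen} for every initial state, with $\phi_j(u)=K_ju$ and with $\beta_j$ at most a fixed multiple of $|x_j^M(0)+A_j^{-1}B_ju_j(0)|$.
\end{lemma}

\subsection{Optimal generation regulation}

The optimal dispatch minimizes $\sum_{j\in\cG}\frac12q_j(p^M_j)^2$, where $q_j>0$, subject to $\sum_{j\in\cG}p^M_j=\one^Tp^L$. At each time it is
\[
p^{M,*}_j=\frac{\lambda^*}{q_j}=\rho_j\one^Tp^L,\quad
\lambda^*=\frac{\one^Tp^L}{\sum_iq_i^{-1}},\quad
\rho_j=\frac{q_j^{-1}}{\sum_iq_i^{-1}} .
\]
The regulation error is
\[
y=(\omega,\;p^M-p^{M,*}).
\]
For monotone flows, there is a unique $\theta^*\perp\one$ for which $\theta=\theta^*$, $\omega=0$ and $p^M=p^{M,*}$ make the right-hand sides of \eqref{net} vanish. Indeed, $\theta\mapsto Ef(E^T\theta)$ is the gradient of a strongly convex function on $\one^\perp$. For the same reason, $\theta^*$ is a $C^1$ function of $p^L$ with bounded derivative.

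\subsection{Problem statement}

\emph{Problem:} Find one rule for the commands $u_j$ that
\begin{enumerate}
\item[(i)] uses local measurements and messages from neighbours;
\item[(ii)] is independent of the generation dynamics and of the power network, apart from the local damping;
\item[(iii)] restores the nominal frequency and the optimal dispatch when the demand is constant;
\item[(iv)] has finite gain: $\nm{y}_t\le\Gamma\nm{\dot p^L}_t+\beta_0$ for all $t$, with $\Gamma$ and $\beta_0$ independent of $\dot p^L$, and keeps the commands bounded when $p^L$ is bounded and $\dot p^L\in L_2$.
\end{enumerate}

The constants in (iv) may depend on the generators and the network, but the rule may not. Requirement (iv) says that the scheme must be able to follow the demand at all times, whatever has happened before.

\section{Self-tuning distributed averaging controller}\label{s:ctrl}

The generators communicate over a connected undirected graph with weights $\alpha_{ij}=\alpha_{ji}\ge0$. Let $\bar\alpha_j=1+\sum_i\alpha_{ij}$. Bus $j$ stores a power command $p^c_j$, the generation command $u_j$ and an integer \emph{level} $k_j$, with $k_j(0)=0$. Define
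\[
e_j=p^M_j-\frac{p^c_j}{q_j},\qquad v_j=\sum_{i\in\cG}\alpha_{ij}(p^c_i-p^c_j),
\]
and $\gamma_j=2^{k_j}$, $b_j=\max(k_j,1)$. The continuous dynamics are
\begin{subequations}\label{ctrl}
\begin{align}
\gamma_j\dot p^c_j&=-\omega_j/q_j+v_j,\label{ctrlA}\\
\gamma_j\dot u_j&=\begin{cases}0,&k_j=0,\\-e_j-b_j\omega_j,&k_j\ge1.\end{cases}\label{ctrlB}
\end{align}
\end{subequations}
Equation \eqref{ctrlA} is a DAPI controller. Equation \eqref{ctrlB} makes the measured generation follow it. The term $b_j\omega_j$ prevents this inner loop from undoing the passivity of a built-in droop.

The level is driven by two measured quantities,
\begin{align}
H_j(t)&=\nm{\omega_j}_t^2+\nm{e_j}_t^2+\nm{v_j}_t^2,\notag\\
\psi_j&=\omega_je_j+\frac{e_j^2}{4b_j}-\Big(\Lambda_j-\frac1{b_j}\Big)\omega_j^2-\frac{v_j^2}{4\bar\alpha_j}.\label{psi}
\end{align}
Let $\tau_j=\inf\{t:H_j(t)>0\}$, possibly infinite. The bus moves to level $1$ at time $\tau_j+1$. A level $k_j\ge1$ that was entered at time $t_0$ is kept as long as
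\begin{equation}\label{test}
\int_{t_0}^t\psi_j\,d\tau<\gamma_j^3H_j(t_0),
\end{equation}
and is raised by one when equality is reached. Since $H_j(t_0)>0$, every level lasts a positive time.

Roughly, $\psi_j$ is the power that the tracking error feeds into the oscillations of the network, less what the local damping and the averaging can absorb. The test therefore judges the generator and not the size of the frequency error.

Throughout, we assume that with the levels frozen and $f$ globally Lipschitz, the closed loop has a unique solution for all future times. This holds for \eqref{lin} and for globally Lipschitz state-space models. The following lemma, which is the key step, shows that finitely many such solutions make up a closed-loop solution.

\begin{lemma}\label{le:level}
Let generator $j$ satisfy Assumption~\ref{as:gen}. There is a constant $\kappa_j\ge1$, depending only on $K_j^\pm$, $R_j$, $\varepsilon_j$, $\Lambda_j$, $q_j$ and $\bar\alpha_j$, such that for all locally square integrable signals $\omega_j$ and $v_j$ the level never exceeds
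\[
\bar k_j=\min\{k\in\mathbb N:\ k\ge\kappa_j,\ 2^k\ge\kappa_jT_jk\}.
\]
\end{lemma}

Thus neither the demand nor the behaviour of other generators can push the gains of bus $j$ below a value fixed by its own data. With the other local constants fixed, the definition of $\bar k_j$ gives
\begin{equation}\label{size}
\bar k_j=O(\log 2T_j),\qquad 2^{\bar k_j}=O(T_j\log2T_j).
\end{equation}

\begin{remark}
In \eqref{psi}, $\Lambda_j$ may be replaced by any positive lower bound on the damping for which Assumption~\ref{as:gen} holds. The surplus damping only adds a negative term in \eqref{Vdot} below.
\end{remark}

\section{Stability analysis}\label{s:stab}

\subsection{Main result}

Let $\Pi$ be the orthogonal projection onto $\one^\perp$, and define
\begin{gather*}
\chi=\big(\Pi\theta-\theta^*,\ \omega,\ p^c-\lambda^*\one,\ \phi(u)-p^{M,*}\big),\\
\Delta=|\chi(0)|+\textstyle\sum_{j\in\cG}\beta_j .
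\end{gather*}
The quantity $\Delta$ measures the initial distance from the optimal equilibrium.

\begin{theorem}\label{th:main}
Consider \eqref{net} with monotone flows, generators that satisfy Assumption~\ref{as:gen}, and the scheme \eqref{ctrl}--\eqref{test}.
\begin{enumerate}
\item[(a)] There is a constant $\Gamma$, independent of the demand and of the initial conditions, such that for all $t\ge0$
\begin{equation}\label{gain}
|\chi(t)|+\nm{y}_t\le\Gamma\big(\Delta+\nm{\dot p^L}_t\big).
\end{equation}
\item[(b)] If $\dot p^L\in L_2$, in particular for constant demand, then $\chi(t)\to0$ and $y\in L_2$. For generators as in Lemma~\ref{le:lin}, also $y(t)\to0$.
\item[(c)] If $\dot p^L\notin L_2$, then with $T=\max_jT_j$,
\begin{equation}\label{long}
\limsup_{t\to\infty}\frac{\nm{y}_t}{\nm{\dot p^L}_t}\le C\,T\log^2(2T).
\end{equation}
The constant $C$ depends on the network, the costs, the weights and $K^\pm_j,R_j,\varepsilon_j$, but not on the lags.
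\end{enumerate}
\end{theorem}

\begin{corollary}\label{co:sin}
Let the flows be sinusoidal and let Assumption~\ref{as:gen} hold. Let $\bar p^L$ be a demand whose optimal dispatch is an equilibrium of \eqref{net} with all line angles in $(-\pi/2,\pi/2)$, and let $\theta^*$ be the local branch of equilibria through it. There are $\delta,\Gamma>0$ such that \eqref{gain} holds at every $t$ for which
\[
\Delta+\sup_{[0,t]}|p^L-\bar p^L|+\nm{\dot p^L}_t\le\delta .
\]
If this is so for all $t$, the conclusions of Theorem~\ref{th:main}(b) hold.
\end{corollary}

For constant demand and the dynamics \eqref{lin}, this gives the local convergence to the optimal dispatch obtained in \cite[Theorem~1]{KML}. The only conditions left on the turbines are those of Lemma~\ref{le:lin}.

\subsection{The cost of not knowing the model}

The order in \eqref{long} can be improved by at most the logarithmic factor.

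\begin{proposition}\label{pr:lower}
Let generator $j$ be the delay $p^M_j(t)=u_j(t-T)$ with $T\ge1$, initially in steady state. It satisfies Assumption~\ref{as:gen} with lag $T$, $K_j^\pm=1$, $R_j=\beta_j=0$ and $\varepsilon_j=\Lambda_j/2$. Take any deterministic causal controller with solutions on $[0,\infty)$. It may know all models and measure all signals, including the demand. Then there is a demand variation of arbitrarily small amplitude, with $\dot p^L\notin L_2$, for which
\[
\limsup_{t\to\infty}\frac{\nm{y}_t}{\nm{\dot p^L}_t}\ge\frac{\rho_jT}{\pi}.
\]
\end{proposition}

\section{Necessity of the measurement}\label{s:nec}

Fix a network, with either type of flows, and a generator bus $j$. Let generator $j$ be of the form \eqref{lin} with $A_j$ Hurwitz, $K_j>0$ and $k_{d,j}=0$. The controller is free to include a droop in $u_j$. The other generators are arbitrary. The system starts at an optimal equilibrium. The demand at bus $j$ is $p^L_j(0)+d(t)$, where $d$ is regular and $d(0)=0$, and the other demands are constant.

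We call a controller \emph{unmetered at $j$} if it is a deterministic causal rule that sets the commands from the following signals: all angles, frequencies and line flows, the generation and demand at all other buses, and the net injection $p^M_j-p^L_j$. It may be centralized, nonlinear, time-varying and adaptive, and it may be designed with knowledge of the network.

\begin{definition}
The closed loop has \emph{gain $\Gamma>0$ at $j$} if, for some $\beta_0\ge0$, all its solutions satisfy
\begin{equation}\label{nom}
\nm{p^M_j-p^{M,*}_j}_t\le\Gamma\nm{\dot d}_t+\beta_0
\end{equation}
for all $d$ and $t$. It has \emph{small-signal gain $\Gamma$ at $j$} if, for some $\delta>0$, \eqref{nom} holds with $\beta_0=0$ whenever $\sup_{[0,t]}|d|+\nm{\dot d}_t\le\delta$.
\end{definition}

We will change the turbine at low frequencies only. Let $F$ be a stable function with $F(0)=F(\infty)=1$ such that
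\begin{equation}\label{P}
P=1-\rho_j+\rho_jF
\end{equation}
has a zero in the open right half plane and none on the imaginary axis. One choice that always works is
\[
F(s)=1-\frac{4s}{\rho_j(s+1)^2},\qquad P(s)=\frac{(s-1)^2}{(s+1)^2}.
\]

\begin{theorem}\label{th:nec}
Let $F$ be as above. There is $c_F>0$, depending only on $F$ and $\rho_j$, with the following property. Let a controller be unmetered at $j$, let $\Gamma>0$ and $0<a\le c_F/\Gamma$, and consider the turbine and demand
\[
\tilde G_j(s)=G_j(s)F(s/a),\qquad d(t)=A\,at\,e^{-at}.
\]
\begin{enumerate}
\item[(a)] Suppose that the loop with $G_j$ has gain $\Gamma$ at $j$. Then for all large $|A|$, the loop with $\tilde G_j$ has no solution on $[0,\infty)$ with $u_j$ bounded. If $\beta_0=0$, this holds for every $A\ne0$.
\item[(b)] Suppose that the loop with $G_j$ has small-signal gain $\Gamma$ at $j$. Then there is $m_0>0$ such that, for all small $A\ne0$, the loop with $\tilde G_j$ has no solution on $[0,\infty)$ with $\sup|u_j-u_j(0)|\le m_0$.
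\end{enumerate}
\end{theorem}

The turbine $\tilde G_j$ is stable and has the same static gain and high-frequency asymptote as $G_j$. By Lemma~\ref{le:lin}, the scheme of Section~\ref{s:ctrl} handles both, in the sense of Theorem~\ref{th:main} or Corollary~\ref{co:sin}. By Theorem~\ref{th:nec}, no controller that is unmetered at $j$ does. Hence requirements (ii) and (iv) are incompatible for such controllers.

\begin{remark}
For $a=c_F/\Gamma$, the function $(\tilde G_j(s)-K_j)/s$ has $H_\infty$ norm $O(1+\Gamma)$. So an unmetered controller with gain $\Gamma$ for one turbine fails for some turbine whose lag is $O(1+\Gamma)$. Adaptation does not remove the familiar trade-off between speed and tolerance of lag in low-gain integral control.
\end{remark}

\begin{remark}
If $\rho_j<1/2$, then $F$ can be taken minimum phase. Put $\mu=(1-\rho_j)/\rho_j>1$, choose $n\ge3$ with $\mu^{1/n}\cos(\pi/n)>1$, and let $F=(1+\ell s/(s+1)^2)^n$ with $\ell>0$. The base maps the open right half plane onto the open disc with diameter $[1,1+\ell/4]$, and the imaginary axis into its boundary. For large $\ell$, this disc contains an $n$th root of $-\mu$, and no such root lies on the boundary. Thus $F$ qualifies, and it has no zeros in the closed right half plane.
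\end{remark}

\section{Discussion}\label{s:disc}

\subsection{Comparison with existing literature}

The design condition of \cite{KML} implies \eqref{prim}, as noted there. Restricting its LMI to $\omega_j=0$ and averaging over a sinusoidal power command shows that it also requires $\operatorname{Re}G_j(\mathrm i\nu)\le K_j$ for all $\nu$. This fails for $G_j=1/(s^2+2\zeta s+1)$ with $0<\zeta<1/2$, whatever the damping and the gains. Theorem~\ref{th:main} has no such restriction, and its controller does not use $G_j$ or $K_j$.

The result of \cite{SP} allows more general networks and costs than ours, and needs only frequency measurements. Its gain has to be chosen small enough for the system at hand. In our setting, Theorem~\ref{th:nec} shows that this dependence on the system cannot be removed by adaptation without giving up finite gain. It shows likewise that the lack of a finite-gain guarantee for frequency-driven self-tuning rules, of the kind in \cite{MD,LT}, cannot be repaired over the class of all stable turbines.

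\subsection{Applications of main results}

Two further classes satisfy Assumption~\ref{as:gen} with $R_j=\beta_j=0$, when they start in steady state and their static map $\phi_j$ has the required slopes.

The first is $p^M_j(t)=\phi_j(u_j(t-h(t)))$, with any measurable delay $0\le h(t)\le\bar h$. Here $|w_j(t)|\le K_j^+\int_{t-\bar h}^t|\dot u_j|$, so \eqref{genA} holds with $T_j=\max(1,K_j^+\bar h)$.

The second is a globally Lipschitz model $\dot x=g(x,u)$, $p^M=o(x,u)$, with equilibria $\bar x(u)$ and $\phi_j(u)=o(\bar x(u),u)$. Suppose that there is a $C^1$ function $V\ge0$ that vanishes at the equilibria and satisfies, everywhere,
\[
\nabla_xV\cdot g\le-c_1|x-\bar x(u)|^2,\qquad|\nabla_uV|\le c_2|x-\bar x(u)|,
\]
with $c_1>0$. Integration gives $\nm{x-\bar x(u)}_t\le(c_2/c_1)\nm{\dot u}_t$, and \eqref{genA} follows.

\subsection{Measurement noise}

Finite gain does not rely on an exact generation measurement, and the noise level need not be known.

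\begin{proposition}\label{pr:noise}
In the setting of Theorem~\ref{th:main}, let the controllers receive $p^M_j+n_j$ in place of $p^M_j$, where $\nm{n_j}_t\le\bar n\sqrt t$ for all $t$. Fix any $\sigma>0$ and replace $H_j(t_0)$ in \eqref{test} by $H_j(t_0)+\sigma^2t$. Then Lemma~\ref{le:level} holds with $T_j\max(1,\bar n/\sigma)$ in place of $T_j$ and a new $\kappa_j$, and
\[
\nm{y}_t\le\Gamma\big(\Delta+\nm{\dot p^L}_t+(\sigma+\bar n)\sqrt t\,\big),
\]
where $\Gamma$ now also depends on $\bar n/\sigma$.
\end{proposition}

\subsection{Limitations}

The bound on the levels is independent of the power network, but the constant $\Gamma$ in \eqref{gain} is not. Our estimate of $\Gamma$ is exponential in $\sum_j\bar k_j$, and only the long-run gain \eqref{long} is shown to be nearly optimal in $T$. The numerical constants in \eqref{ctrl}--\eqref{test} were chosen to keep the proofs short, and we report no simulations. Losses, voltage dynamics, generation limits, communication delays and frequency measurement noise are not treated.

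Theorem~\ref{th:nec} needs a varying, unmeasured demand at bus $j$. Without one, the generation could be read from the net injection. The theorem also does not exclude guarantees weaker than \eqref{nom}, such as a bound whose additive constant depends on the demand trajectory.

\section{Conclusion}\label{s:con}

In lossless networks with positive damping and quadratic costs, a local generation measurement allows one distributed scheme to achieve optimal secondary frequency control with finite gain for all stable linear turbines with positive static gain and admissible droop. The guarantee is global for linear flows and local for sinusoidal flows. If a generator bus measures neither generation nor demand, no deterministic causal scheme can give it. Whether the adaptation transient can be bounded polynomially in the number of generators remains open.

\renewcommand{\theequation}{A.\arabic{equation}}
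\setcounter{equation}{0}

\section*{Appendix}

\emph{Proof of Lemma~\ref{le:lin}:}
We drop the index $j$. Put $\tilde x=x^M+A^{-1}Bu$. Then
\begin{equation}\label{xt}
\dot{\tilde x}=A\tilde x+A^{-1}B\dot u-k_dB\omega,\qquad w=C\tilde x-k_dD\omega .
\end{equation}
Hence
\[
w=\frac{G(s)-K}{s}\,\dot u-k_dG\omega+w_0,\qquad w_0(t)=Ce^{At}\tilde x(0).
\]
This gives \eqref{genA} with $R=k_d\nm{G}_{H_\infty}$, $\beta=\nm{w_0}$ and any $T\ge\nm{(G-K)/s}_{H_\infty}$.

By \eqref{prim}, there is $\varepsilon\in(0,\Lambda/2]$ such that $\Lambda-2\varepsilon+k_dG$ is positive real. Therefore
\[
\ip{\omega}{w}_t\le(\Lambda-2\varepsilon)\nm{\omega}_t^2+\nm{\omega}_t(T\nm{\dot u}_t+\beta),
\]
which implies \eqref{genB}.

The functions $w_0$ form a finite-dimensional space. They are analytic and decay, so none but zero is constant on $[0,1]$. Thus $\nm{w_0}$ and $\inf_\varsigma\nm{w_0-\varsigma}_{[0,1]}$ are equivalent norms on this space. If $u$ is constant on $[0,1]$, then
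\[
\nm{w_0-\varsigma}_{[0,1]}\le\nm{w-\varsigma}_{[0,1]}+R\nm{\omega}_{[0,1]}.
\]
So \eqref{genC} holds after enlarging $T$ by an amount that does not depend on the initial state.
\hfill$\blacksquare$

\medskip
\emph{Proof of Lemma~\ref{le:level}:}
We drop the index $j$. The letter $c$ denotes constants that depend only on $K^\pm,R,\varepsilon,\Lambda,q,\bar\alpha$. Put $r=p^c/q$ and $x=\phi(u)-r$, so that $e=x+w$.

\emph{Step 1: the past.} At every level $1\le b\le\gamma$, and so
\begin{equation}\label{rates}
|\dot u|\le|e|+|\omega|,\qquad\gamma|\dot r|\le c(|\omega|+|v|).
\end{equation}
Let $t_0\ge1$ and $h=H(t_0)^{1/2}$. By \eqref{rates}, $\nm{\dot u}_{t_0}+\nm{\dot r}_{t_0}\le ch$.

On $[0,1]$ the level is zero and $u$ is constant, so $w+x(0)=e+r-r(0)$ there. Hence \eqref{genC} gives $\beta\le cTh$. Now \eqref{genA} gives $\nm{w}_{t_0}\le cTh$, and therefore $\nm{x}_{t_0}\le cTh$. Also $\nm{\dot x}_{t_0}\le ch$.

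Averaging $x(t_0)^2=x(\tau)^2+2\int_\tau^{t_0}x\dot x$ over $\tau\in[t_0-1,t_0]$ gives $x(t_0)^2\le2\nm{x}_{t_0}^2+\nm{\dot x}_{t_0}^2$. In summary,
\begin{equation}\label{past}
T\nm{\dot u}_{t_0}+\beta+\nm{w}_{t_0}+|x(t_0)|\le cTh .
\end{equation}

\emph{Step 2: the current level.} Let $\kappa\ge1$ be a constant to be chosen. Suppose that at time $t_0$ the bus enters a level with
\begin{equation}\label{big}
b\ge\kappa,\qquad\gamma\ge\kappa Tb,
\end{equation}
and that it keeps this level on $I=[t_0,t]$. Define
\[
g=\nm{\omega}_I+\nm{v}_I,\qquad U=T\nm{\dot u}_I,\qquad J=\sqrt\gamma\,Th .
\]
Apply \eqref{genA} and \eqref{genB} on $[0,t]$, and bound the contribution of $[0,t_0]$ by \eqref{past}. This gives
\begin{align}
\nm{w}_I&\le c(g+U+J),\label{wI}\\
\ip{\omega}{w}_I&\le(\Lambda-\varepsilon)\nm{\omega}_I^2+c(U^2+J^2).\label{wwI}
\end{align}

Let $S=\int_{\phi^{-1}(r)}^u(\phi(\varsigma)-r)\,d\varsigma$. Since $|u-\phi^{-1}(r)|\le c|x|$, we have $0\le S\le cx^2$. By \eqref{ctrlB},
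\begin{align*}
\gamma\dot S&=\gamma x\dot u-\gamma(u-\phi^{-1}(r))\dot r\\
&\le-x^2-xw-bx\omega+c\gamma|x||\dot r| .
\end{align*}
Integration over $I$ yields
\[
\nm{x}_I^2+b\ip{\omega}{x}_I\le\nm{x}_I\big(\nm{w}_I+c\gamma\nm{\dot r}_I\big)+\gamma S(t_0).
\]
Put $Y=c(g+U+J)$. By \eqref{rates}, \eqref{past} and \eqref{wI}, this $c$ can be chosen so that the bracket is at most $Y$ and $\gamma S(t_0)\le Y^2$. Then $\nm{w}_I\le Y$ and
\begin{equation}\label{inner}
\tfrac12\nm{x}_I^2+b\ip{\omega}{x}_I\le2Y^2 .
\end{equation}
In particular, $\nm{x}_I\le2bg+2Y$. By \eqref{ctrlB},
\[
\gamma\nm{\dot u}_I\le\nm{x}_I+\nm{w}_I+bg\le3b(g+Y).
\]
With \eqref{big}, this gives $U\le c(g+U+J)/\kappa$. For large $\kappa$ we obtain
\begin{equation}\label{UY}
U\le c(g+J)/\kappa,\qquad Y\le c(g+J).
\end{equation}

\emph{Step 3: the test.} From \eqref{inner} and $\nm{e}_I^2\le2\nm{x}_I^2+2Y^2$,
\[
\ip{\omega}{x}_I+\frac{\nm{e}_I^2}{4b}\le\frac{3Y^2}{b}.
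\]
Add \eqref{wwI}, and use \eqref{UY}, $b\ge\kappa$ and $J^2\le\gamma^3h^2/\kappa^2$. The result is
\[
\int_I\psi\le\Big(\frac c\kappa-\varepsilon\Big)\nm{\omega}_I^2+\Big(\frac c\kappa-\frac1{4\bar\alpha}\Big)\nm{v}_I^2+\frac{c}{\kappa^2}\gamma^3h^2 .
\]
Choose $\kappa$ so that both brackets are negative and $c<\kappa^2$. Since $h>0$, inequality \eqref{test} then holds strictly throughout $I$, including at its endpoint. So a level that satisfies \eqref{big} is never left, and $\bar k$ is such a level.
\hfill$\blacksquare$

\medskip
\emph{Proof of Theorem~\ref{th:main}:}
Put $\tilde\theta=\Pi\theta-\theta^*$, $\tilde p=p^c-\lambda^*\one$ and $\xi=(\tilde\theta,\omega,\tilde p)$. Let $\bar b=\max_j\bar k_j$ and $\bar\gamma=2^{\bar b}$.

\emph{Step 1: a dissipation inequality.} In this step, $c$ and $C$ are positive constants that depend only on the network, the costs and the weights.

Let $\eta=E^T\theta$, $\eta^*=E^T\theta^*$ and $\Phi=E(f(\eta)-f(\eta^*))$. For $j\in\cL$, set $M_j$, $e_j$ and $\tilde p_j/q_j$ to zero. Then \eqref{net} reads
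\begin{equation}\label{swing}
M_j\dot\omega_j=\tilde p_j/q_j+e_j-\Lambda_j\omega_j-\Phi_j,\qquad j\in\cN .
\end{equation}
We have $\one^T\Phi=0$, $\tilde\theta^T\Phi\ge c|\tilde\theta|^2$ and $|\Phi|\le C|\tilde\theta|$. In particular, $|\omega_j|\le C|\tilde\theta|$ for $j\in\cL$. Also $|\dot\theta^*|+|\dot\lambda^*|\le C|\dot p^L|$.

Let $L_c$ be the Laplacian of the communication graph, so that $v=-L_c\tilde p$. Define
\[
V=\tfrac12\omega^TM\omega+\sum_l\int_{\eta^*_l}^{\eta_l}\!\big(f_l(\varsigma)-f_l(\eta_l^*)\big)d\varsigma+\tfrac12\sum_{j\in\cG}\gamma_j\tilde p_j^2 ,
\]
where $M=\operatorname{diag}(M_j)$. Then $c|\xi|^2\le V\le C\bar\gamma|\xi|^2$. The derivative of the sum over lines is $\omega^T\Phi-\sum_lf_l'(\eta^*_l)(\eta_l-\eta_l^*)\dot\eta_l^*$. Hence, while the levels are constant, \eqref{swing} and \eqref{ctrlA} give
\begin{equation}\label{Vdot}
\dot V\le\omega^Te-\sum_{j\in\cN}\Lambda_j\omega_j^2-\tilde p^TL_c\tilde p+C\bar\gamma|\xi||\dot p^L| .
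\end{equation}
By Cauchy--Schwarz, $v_j^2\le\bar\alpha_j\sum_i\alpha_{ij}(\tilde p_i-\tilde p_j)^2$, and so $\sum_jv_j^2/(4\bar\alpha_j)\le\frac12\tilde p^TL_c\tilde p$. With $Q=|\omega|^2+|e|^2+\tilde p^TL_c\tilde p$, definition \eqref{psi} now gives
\begin{equation}\label{Vpsi}
\dot V\le\sum_{j\in\cG}\psi_j-\frac c{\bar b}Q+C\bar\gamma|\xi||\dot p^L| .
\end{equation}

Let $m$ be the mean of the entries of $\tilde p$. The communication graph is connected, so $|\tilde p-m\one|^2\le CQ$. Since $\gamma_j\ge1$,
\[
|\dot m|+|\dot{\tilde\theta}|\le C\big(\sqrt Q+|\dot p^L|\big).
\]
Put $X_1=-m\,\one^TM\omega$ and $X_2=\tilde\theta^TM\omega$. Multiply \eqref{swing} by $-m$ and by $\tilde\theta_j$, respectively, and sum over $j$. Young's inequality then gives
\begin{align*}
\dot X_1&\le-cm^2+C(Q+|\dot p^L|^2),\\
\dot X_2&\le-c|\tilde\theta|^2+C(m^2+Q+|\dot p^L|^2).
\end{align*}
Since $|\xi|^2\le C(|\tilde\theta|^2+m^2+Q)$, a combination $X=X_2+CX_1$ satisfies
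\[
|X|\le C|\xi|^2,\qquad\dot X\le-c|\xi|^2+C(Q+|\dot p^L|^2).
\]
Let $W=V+(\epsilon/\bar b)X$, where $\epsilon>0$ is small and depends only on the constants above. Then $c|\xi|^2\le W\le C\bar\gamma|\xi|^2$. By \eqref{Vpsi} and Young's inequality, while the levels are constant,
\begin{equation}\label{Wdot}
\dot W\le\sum_{j\in\cG}\psi_j-\frac c{\bar b}\big(|\xi|^2+|e|^2\big)+C\bar b\bar\gamma^2|\dot p^L|^2 .
\end{equation}

\emph{Step 2: proof of (a).} Here $C'$ denotes constants that may also depend on the generators, but not on the demand or the initial conditions. Let
\[
Z(t)=|\xi(t)|^2+\nm{\xi}_t^2+\nm{e}_t^2 .
\]
Then $H_j\le C'Z$ and $|\psi_j|\le C'(\omega_j^2+e_j^2+v_j^2)$.

Call $0$, the finite $\tau_j$ and the times of level changes \emph{breakpoints}. By Lemma~\ref{le:level}, there are at most $1+\sum_j(\bar k_j+1)$ of them. Let $t_1$ be a breakpoint, and let $I=[t_1,t]$ have no breakpoint in its interior. Each generator falls into one of three cases.

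If $t\le\tau_j$, then $\psi_j=0$ almost everywhere on $I$.

If $k_j\ge1$ on $I$, let $t_0\le t_1$ be the time at which this level was entered. By \eqref{test},
\begin{equation}\label{active}
\int_I\psi_j\le\bar\gamma^3H_j(t_0)+\int_{t_0}^{t_1}|\psi_j|\le C'Z(t_1).
\end{equation}

Otherwise, $I\subset[\tau_j,\tau_j+1]$. Then $u_j$ is constant on $[0,t]$ and $r_j$ is constant on $[0,\tau_j]$, where $r_j$ and $x_j$ are as in the proof of Lemma~\ref{le:level}. So $|x_j|\le|x_j(0)|+\nm{\dot r_j}_t$ on $[0,t]$, and $\nm{w_j}_t\le R_j\nm{\omega_j}_t+\beta_j$. Since $e_j=x_j+w_j$ and $|x_j(0)|\le C'\Delta$,
\[
\int_I\psi_j\le C'\big(\Delta^2+\nm{\xi}_t^2\big).
\]

Integrating \eqref{Wdot} over $I$ therefore gives
\[
Z(t)\le C'\Big(Z(t_1)+\Delta^2+\nm{\dot p^L}_t^2+\iota\int_{t_1}^t|\xi|^2\Big),
\]
where $\iota=1$ if some generator is in the third case, and $\iota=0$ otherwise. If $\iota=1$, then $t-t_1\le1$, and Gronwall's inequality removes the last term at the cost of a larger $C'$. Since $Z(0)\le\Delta^2$, induction over the breakpoints yields
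\begin{equation}\label{Z}
Z(t)\le C'\big(\Delta^2+\nm{\dot p^L}_t^2\big),\qquad t\ge0 .
\end{equation}

Now $p^M_j-p_j^{M,*}=\tilde p_j/q_j+e_j$, so $\nm{y}_t^2\le C'Z(t)$. Also $\phi_j(u_j)-p_j^{M,*}=\tilde p_j/q_j+x_j$. For $t\ge1$, \eqref{past} gives $x_j(t)^2\le C'Z(t)$. For $t\le1$, we have $|x_j(t)|\le|x_j(0)|+\nm{\dot r_j}_t$. This proves \eqref{gain}.

\emph{Step 3: proof of (b).} By \eqref{Z}, $\xi$, $e$ and $y$ are in $L_2$. By \eqref{swing} and \eqref{ctrlA}, so are the derivatives of $\tilde\theta$, of $\tilde p$ and of $\omega_j$ for $j\in\cG$. These signals therefore tend to zero, and so does $\omega_j$ for $j\in\cL$. By \eqref{rates} and \eqref{genA}, $\dot u_j,\dot r_j,w_j\in L_2$. Hence $x_j,\dot x_j\in L_2$ and $x_j\to0$. Thus $\chi\to0$.

For the dynamics \eqref{lin}, system \eqref{xt} is stable and has $L_2$ inputs. So $\tilde x_j\to0$, $w_j\to0$ and $y\to0$.

\emph{Step 4: proof of (c).} Let $t_1$ be the last breakpoint. The third case of Step~2 does not occur after $t_1$. By \eqref{Wdot} and \eqref{active},
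\[
\nm{\xi}_t^2+\nm{e}_t^2\le C'Z(t_1)+C\bar b^2\bar\gamma^2\nm{\dot p^L}_t^2,\qquad t\ge t_1,
\]
where $C$ is as in Step~1. Divide by $\nm{\dot p^L}_t^2$, which tends to infinity, and apply \eqref{size}.
\hfill$\blacksquare$

\medskip
\emph{Proof of Corollary~\ref{co:sin}:}
Choose $\bar\eta<\pi/2$ larger than the magnitudes of all line angles at the given equilibrium. Let $f_l$ equal $B_l\sin$ on $[-\bar\eta,\bar\eta]$, and extend it by its tangents. These flows are monotone. For $p^L$ near $\bar p^L$, the corresponding $\theta^*$ has line angles in a fixed compact subset of $(-\bar\eta,\bar\eta)$, and so it is the stated branch of sinusoidal equilibria. For small $\delta$, \eqref{gain} keeps the line angles of the modified system within $[-\bar\eta,\bar\eta]$ on $[0,t]$. Its solution on $[0,t]$ is then the solution of the sinusoidal system, and Theorem~\ref{th:main} applies.
\hfill$\blacksquare$

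\medskip
\emph{Proof of Proposition~\ref{pr:lower}:}
The bound $\nm{u_j(\cdot-T)-u_j}_t\le T\nm{\dot u_j}_t$ gives Assumption~\ref{as:gen}. Fix $A>0$. On $I_n=[nT,(n+1)T)$, let the demand at one bus deviate from its initial value by
\[
d(t)=\pm A\sin\big(\pi(t-nT)/T\big),
\]
with the signs chosen successively. This signal is regular, and $\nm{d}_{I_n}=(T/\pi)\nm{\dot d}_{I_n}$.

The output $p^M_j$ on $I_n$ is determined by the demand before time $nT$, so it does not depend on the sign chosen for $I_n$. By the parallelogram law, one of the two signs gives $\nm{p^M_j-p^{M,*}_j}_{I_n}\ge\rho_j\nm{d}_{I_n}$. Summing the squares over $n$ proves the claim.
\hfill$\blacksquare$

\medskip
\emph{Proof of Theorem~\ref{th:nec}:}
All signals are deviations from the initial equilibrium. Write $\rho=\rho_j$, $F_a(s)=F(s/a)$, and likewise for other functions. The letter $c$ denotes constants that depend only on $F$ and $\rho$, and $c_a$ may also depend on $a$. Direct integration gives
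\[
\nm{d}=\frac{|A|}{2\sqrt a},\qquad\nm{\dot d}=a\nm{d}.
\]

Consider a solution on $[0,\infty)$ of the loop with $\tilde G_j$, with $u_j$ bounded. Put $z=G_ju_j$ and $m=\sup|z|$. Then $m\le C_G\sup|u_j|$, where $C_G$ depends only on $G_j$.

\emph{Step 1: the change of turbine acts as a demand.} Put $d_F=(1-F_a)z$, so that $p^M_j=z-d_F$. Since $F(\infty)=1$, the function $s(1-F(s))$ is stable. Hence $d_F$ is regular, $d_F(0)=0$, and
\begin{equation}\label{dF}
\nm{\dot d_F}_t\le ca\nm{z}_t,\qquad\sup|d_F|\le cm .
\end{equation}
The net injection at bus $j$ is $z-(d+d_F)$. The network and the controller depend on the generation and demand at $j$ only through this injection. So the same signals, with $z$ as the generation, solve the loop with $G_j$ and demand $d+d_F$.

The dispatch error at $j$ in that loop is $\tilde y=z-\rho(d+d_F)$. By \eqref{P},
\begin{equation}\label{Pz}
P_az=\rho d+\tilde y .
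\end{equation}
In case (a), \eqref{nom} and \eqref{dF} give, for all $t$,
\begin{equation}\label{ybound}
\nm{\tilde y}_t\le ca\Gamma\big(\nm{d}+\nm{z}_t\big)+\beta_0 .
\end{equation}

\emph{Step 2: the signals are in $L_2$.} The function $P$ has no zero on the imaginary axis or at infinity. So $P=\Theta O$, where $\Theta$ is stable and all-pass, and both $O$ and $1/O$ are stable. Thus $\nm{z}_t\le c\nm{O_az}_t$.

For a stable all-pass system, the input energy on $[0,t]$ equals the output energy plus a quadratic form in the state at time $t$. The state of $\Theta_a$, driven by $O_az$, is bounded by $c_am$. Hence
\begin{equation}\label{zbound}
\nm{z}_t\le c\nm{P_az}_t+c_am\le c\big(\nm{d}+\nm{\tilde y}_t\big)+c_am .
\end{equation}
If $c_F$ is small enough, then \eqref{ybound} and \eqref{zbound} imply
\begin{equation}\label{both}
\nm{\tilde y}_t+\nm{z}_t\le c_a(|A|+m+\beta_0).
\end{equation}
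So in case (a), $z,\tilde y\in L_2$.

In case (b), $\beta_0=0$, and \eqref{ybound} and \eqref{both} hold as long as
\[
\sup_{[0,t]}|d+d_F|+\nm{\dot d+\dot d_F}_t\le\delta .
\]
The left side is continuous in $t$ and vanishes at $t=0$. While the inequality holds, \eqref{dF} and \eqref{both} bound this side by $c_a(|A|+m)$. Choose $m_0>0$ so small that $c_aC_Gm_0<\delta/2$. If $\sup|u_j|\le m_0$ and $c_a|A|<\delta/2$, equality is never reached. Then \eqref{ybound} holds for all $t$, and again $z,\tilde y\in L_2$.

\emph{Step 3: the contradiction.} Since $z\in L_2$, Parseval's identity gives
\[
\nm{z}\le c\nm{P_az}\le c\big(\nm{d}+\nm{\tilde y}\big).
\]
Substituting this in \eqref{ybound},
\begin{equation}\label{up}
\nm{\tilde y}\le ca\Gamma\big(\nm{d}+\nm{\tilde y}\big)+\beta_0 .
\end{equation}

Let $P(s_0)=0$ with $\operatorname{Re}s_0>0$. The Laplace transform of the left side of \eqref{Pz} vanishes at $as_0$. So the transform of $\tilde y$ at that point has modulus $\rho|A|/(a|1+s_0|^2)$. By Cauchy--Schwarz, this modulus is at most $\nm{\tilde y}/\sqrt{2a\operatorname{Re}s_0}$. Hence $\nm{d}\le c\nm{\tilde y}$.

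For small $c_F$, \eqref{up} now gives $\nm{\tilde y}\le2\beta_0$, and so $\nm{d}\le c\beta_0$. This is false for large $|A|$, and for every $A\ne0$ if $\beta_0=0$.
\hfill$\blacksquare$

\medskip
\emph{Proof of Proposition~\ref{pr:noise}:}
Let $e_j$ now denote the measured error, so that $e_j=x_j+w_j+n_j$. The signal $w_j+n_j$ satisfies \eqref{genA} and \eqref{genB} with $\varepsilon_j/2$ and $\beta_j+\bar n\sqrt t$ in place of $\varepsilon_j$ and $\beta_j$. Inequality \eqref{genC} gives $\beta_j\le cT_j(h+\bar n)$.

The proof of Lemma~\ref{le:level} therefore applies with $h$ replaced by $h+\bar n\sqrt t$, as $t\ge1$ there. If $\gamma\ge\kappa Tb\max(1,\bar n/\sigma)$, then
\[
J^2\le2\gamma^3(h^2+\sigma^2t)/\kappa^2 .
\]
So for large $\kappa$, the modified test is never violated at such a level with $b\ge\kappa$.

In \eqref{swing} and in $y$, the signal $e_j$ is replaced by $e_j-n_j$. By Young's inequality, this adds $C\bar b|n|^2$ to the right side of \eqref{Wdot}. The bounds on $\int_I\psi_j$ in Step~2 of the proof of Theorem~\ref{th:main} gain at most $C'(\sigma^2+\bar n^2)t$. The same induction then gives \eqref{Z} with this term added, and the claim follows.
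\hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{KML} A. Kasis, N. Monshizadeh, and I. Lestas, ``A distributed scheme for secondary frequency control with stability guarantees and optimal power allocation,'' arXiv:1806.11449.

\bibitem{SDB} J. W. Simpson-Porco, F. D\"orfler, and F. Bullo, ``Synchronization and power sharing for droop-controlled inverters in islanded microgrids,'' \emph{Automatica}, vol. 49, no. 9, 2013.

\bibitem{ZMD} C. Zhao, E. Mallada, and F. D\"orfler, ``Distributed frequency control for stability and economic dispatch in power networks,'' in \emph{Proc. American Control Conf.}, 2015.

\bibitem{WDM} E. Weitenberg, C. De Persis, and N. Monshizadeh, ``Exponential convergence under distributed averaging integral frequency control,'' \emph{Automatica}, vol. 98, 2018.

\bibitem{TD} S. Trip and C. De Persis, ``Distributed optimal load frequency control with non-passive dynamics,'' \emph{IEEE Trans. Control Netw. Syst.}, vol. 5, no. 3, 2018.

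\bibitem{SP} J. W. Simpson-Porco, ``On stability of distributed-averaging proportional-integral frequency control in power systems,'' arXiv:2003.04461.

\bibitem{MZL} E. Mallada, C. Zhao, and S. H. Low, ``Optimal load-side control for frequency regulation in smart grids,'' arXiv:1410.2931.

\bibitem{KMDL} A. Kasis, N. Monshizadeh, E. Devane, and I. Lestas, ``Stability and optimality of distributed secondary frequency control schemes in power networks,'' arXiv:1703.00532.

\bibitem{LWL} M. Li, J. Watson, and I. Lestas, ``Distributed optimal secondary frequency control in power networks with delay independent stability,'' arXiv:2208.09687.

\bibitem{PM} R. Pates and E. Mallada, ``Robust scale-free synthesis for frequency control in power systems,'' arXiv:1804.00729.

\bibitem{HL} L. Hallinan and I. Lestas, ``Decentralised plug-and-play stability conditions for AC grids, Parts I and II,'' arXiv:2609.07315 and arXiv:2609.07331.

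\bibitem{JCZC} Y. Jiang, W. Cui, B. Zhang, and J. Cort\'es, ``Stable reinforcement learning for optimal frequency control: A distributed averaging-based integral approach,'' arXiv:2205.00411.

\bibitem{YBJY} Y. Yu, R. K. Bansal, Y. Jiang, and P. You, ``Learning-augmented primal-dual control design for secondary frequency regulation,'' arXiv:2603.09814.

\bibitem{Dav} E. J. Davison, ``Multivariable tuning regulators: The feedforward and robust control of a general servomechanism problem,'' \emph{IEEE Trans. Autom. Control}, vol. 21, 1976.

\bibitem{MD} D. E. Miller and E. J. Davison, ``The self-tuning robust servomechanism problem,'' \emph{IEEE Trans. Autom. Control}, vol. 34, 1989.

\bibitem{LT} H. Logemann and S. Townley, ``Low-gain control of uncertain regular linear systems,'' \emph{SIAM J. Control Optim.}, vol. 35, 1997.

\bibitem{Vin} G. Vinnicombe, ``Examples and counterexamples in finite $L_2$-gain adaptive control,'' in \emph{Proc. MTNS}, 2004.

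\bibitem{PT} K. Poolla and T. Ting, ``Nonlinear time-varying controllers for robust stabilization,'' \emph{IEEE Trans. Autom. Control}, vol. 32, 1987.

\bibitem{KGP} P. P. Khargonekar, T. T. Georgiou, and A. M. Pascoal, ``On the robust stabilizability of linear time-invariant plants with unstructured uncertainty,'' \emph{IEEE Trans. Autom. Control}, vol. 32, 1987.

\bibitem{FB} M. Fu and B. R. Barmish, ``Adaptive stabilization of linear systems via switching control,'' \emph{IEEE Trans. Autom. Control}, vol. 31, 1986.

\bibitem{ST} M. G. Safonov and T.-C. Tsao, ``The unfalsified control concept and learning,'' \emph{IEEE Trans. Autom. Control}, vol. 42, 1997.

\bibitem{BHMT} G. Battistelli, J. P. Hespanha, E. Mosca, and P. Tesi, ``Model-free adaptive switching control of time-varying plants,'' \emph{IEEE Trans. Autom. Control}, vol. 58, 2013.

\bibitem{HR} B. Hannaford and J.-H. Ryu, ``Time-domain passivity control of haptic interfaces,'' \emph{IEEE Trans. Robot. Autom.}, vol. 18, 2002.

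\bibitem{GS} T. T. Georgiou and M. C. Smith, ``Robustness analysis of nonlinear feedback systems: An input-output approach,'' \emph{IEEE Trans. Autom. Control}, vol. 42, 1997.

\bibitem{KDL} A. Kasis, E. Devane, and I. Lestas, ``Primary frequency regulation with load-side participation: stability and optimality,'' arXiv:1602.02800.

\end{thebibliography}

\end{document}
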